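\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathsf E\,}
\newcommand{\PPP}{\mathcal P}

\title{Worst-case rate of convergence of the extended Erlang--Sevastyanov queueing system: two-sided bounds and the order of the constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extended Erlang--Sevastyanov system has infinitely many servers, and its input and service intensities depend on its full state. Let the service intensity be at least the hazard rate of a random variable $\eta$ with finite mean. Let the input intensity be at most $\Lambda+\beta n$ when $n$ customers are present, where $\beta\,\EE\eta<1$, and at least $\lambda_0>0$ when $n=0$. We prove that the largest total variation distance to stationarity at time $t$, over all such systems started empty, lies between $\frac1{20}\PP\{W>14\Lambda t/\lambda_0\}$ and $\PP\{W>t\}$, where $W$ is an explicit geometric sum. This determines the best constant in a bound $K/t^r$ for this class, up to a factor depending only on $r$ and $\Lambda/\lambda_0$. We also obtain the exact asymptotics of the largest distance when the integrated tail of $\eta$ is subexponential.

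For independent service times with polynomially bounded integrated tail, and input intensity between $\theta\Lambda$ and $\Lambda$, we find the exact exponential growth rate of the best constant as $\Lambda\to\infty$. Finally, $\lambda_0$ may be replaced by $c/(1+s)$, where $c>1$ and $s$ is the time since the last arrival. The rate is then $O(t^{1-k})$ if $1<k<c$ and $\EE\eta^k<\infty$, which confirms a hypothesis of Veretennikov.

\noindent{\bf Keywords:} {\it Erlang--Sevastyanov system, convergence rate, explicit bounds, lower bounds, coupling method.}
\end{abstract}

\section{Introduction}

We study an infinite-server queue whose intensities are functions of the current state and are known only through bounds. Its stationary distribution is in general unknown. We ask how slowly it can converge to that distribution, given the bounds.

\subsection{The full state}

The state at time $t$ is
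$$X_t=\big(n_t;\,x^{(0)}_t;\,x^{(1)}_t,\dots,x^{(n_t)}_t\big).$$
Here $n_t$ is the number of customers, $x_t^{(0)}$ is the time since the last arrival, and $x_t^{(1)}\ge\dots\ge x_t^{(n_t)}$ are the elapsed service times, or \emph{ages}. The input intensity is $\lambda(X_t)$, and the service intensity of the $i$-th customer is $h_i(X_t)$.

Let $\PPP_t^x$ be the law of $X_t$ when $X_0=x$. We write $\PPP_t$ when $x=(0;0)$. We use the distance $\|\PPP-\PPP'\|=\sup_S|\PPP(S)-\PPP'(S)|$, which is half of the one in \cite{Z20}.

\subsection{Conditions}

Let $\eta>0$ have distribution function $\Phi$ and generalized hazard rate $\varphi$. Put $\bar\Phi=1-\Phi$ and $m=\EE\eta$. Fix $0<\lambda_0\le\Lambda$ and $\beta\ge0$.
\begin{enumerate}
\item The function $\lambda$ is Borel, $0\le\lambda(x)\le\Lambda+\beta n$ for all $x$, and $\lambda(x)\ge\lambda_0$ if $n=0$.
\item $h_i(x)\ge\varphi(x^{(i)})$ for all $x$ and $i$, in the sense of Section \ref{int}.
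\item $m<\infty$ and $a:=\beta m<1$.
\end{enumerate}

\subsection{Intensities}\label{int}

To include mixed distributions, we read Condition 2 as follows. The system comes with a measure $\nu$ on $(0,\infty)$, finite on bounded sets, and with Borel functions $\mu_i\ge0$, bounded when $n$ and the ages are bounded. Each customer independently receives a \emph{nominal service time} distributed as $\eta$, and a \emph{clock}, which is a Poisson process on $(0,\infty)^2$ with mean measure $\nu(ds)\,dv$. The customer leaves when its nominal time expires, or earlier, at the first age $s$ at which its clock has a point $(s,v)$ with $v\le\mu_i(X_{t-})$. We consider only states with $\bar\Phi(x^{(i)})>0$ for $i\geq 1$. Then $X_t$ is a Markov process.

If $\nu$ is Lebesgue measure, this means $h_i=\varphi+\mu_i$. An upper bound $h_i(x)\le Q(x^{(i)})$ with $Q$ locally integrable corresponds to $\nu(ds)=(Q-\varphi)(s)\,ds$ and $\mu_i\le1$. Such a bound is assumed only in Theorem \ref{thQ}.

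\subsection{Known results and the aim}

Polynomial rates were proved by Veretennikov \cite{V14} for input depending on $n$ only. In \cite{V17} he allowed any $\lambda(x)\le\Lambda\max(n,1)$ bounded below on the empty states, with independent service times whose hazard rate is bounded and at least $C_0/(1+s)$. His condition for the rate $t^{-r}$ forces $C_0>r+1+2\Lambda$. In \cite[Remark 2]{V17} he put forward the hypothesis that the constant lower bound on the input can be weakened to $c/(1+x^{(0)})$.

Zverkina \cite{Z18,Z20} let the service depend on the full state too, with $\beta=0$, and looked for a computable $K$ in the bound $K/t^r$. The proof in \cite{Z20} rests on a generalized Lorden inequality \cite{KZ}. It states the lower bound on the input with a function $\lambda_0(x^{(0)})$, but estimates the idle periods with a constant. With $\rho=\Lambda m$, the resulting $K$ is at least of order $e^{(2r+1)\rho}$, because a series of order at least $e^{(r+1)\rho}$ multiplies a busy period estimate of order $e^{r\rho}$. It also contains an integral against the stationary law.

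Our aim is to replace this estimate by one that has a matching lower bound at every $t$. In particular, for fixed $\Phi$ and $\Lambda/\lambda_0$, the best $K$ under Conditions 1--3, when finite, turns out to have order $(e^\rho/\Lambda)^r$ as $\Lambda\to\infty$.

Our upper bound uses several known ideas. The comparison with $M|G|\infty$ is from \cite{Z18,Z20}, and coupling at a common arrival into the empty system is from \cite{V17}. We arrange them as renovating events \cite{Bor}, or dominated coupling from the past \cite{KM}. Treating a branching cluster as one $M|G|\infty$ customer comes from work on Hawkes processes \cite{CGMT,Gr}.

\section{Ergodicity and convergence rate of $X_t$}

\subsection{Notation}\label{nota}

Put $J(t)=\int_t^\infty\bar\Phi(s)\,ds$. Let $Z$ be a sum of independent variables with density $\bar\Phi/m$, whose number is independent of them and equals $n\ge0$ with probability $(1-a)a^n$. Define
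$$H(t)=\Lambda J(t)\quad(\beta=0),\qquad H(t)=-\frac\Lambda\beta\ln\PP\{Z\le t\}\quad(\beta>0),$$
$$\rho=H(0),\qquad q=1-e^{-\rho},\qquad g(t)=e^{H(t)}-1,\qquad T(y)=\frac{e^\rho}{\lambda_0}+\int_0^yg(s)\,ds .$$
The ratio $T(y)/y$ decreases strictly from $\infty$ to $0$, so $T(t_*)=t_*$ for a unique $t_*$.

Take independent variables $N$, $\xi_j$, $\sigma_j$ such that $\PP\{N=n\}=(1-q)q^n$ for $n\ge0$, $\PP\{\xi_j>t\}=g(t)/g(0)$, and $\sigma_j$ is exponential with rate $\lambda_0$. Put
$$S_n=\xi_1+\dots+\xi_n,\qquad W=S_N+\sigma_0+\dots+\sigma_N .$$

\subsection{Theorems and corollaries}

\begin{theorem}\label{thU}
Under Conditions 1--3 there is a unique stationary law $\PPP$, and for all $x$ and $t$
\begin{equation}\label{up}
\|\PPP_t^x-\PPP\|\le\PP\{U_x+W>t\}.
\end{equation}
Here $U_x\ge0$ is independent of $W$, vanishes if $n=0$, and satisfies
\begin{equation}\label{Ux}
\PP\{U_x>t\}\le\sum_{i=1}^n\frac{\bar\Phi(x^{(i)}+t/2)}{\bar\Phi(x^{(i)})}+\frac{n\beta}{\Lambda}H(t/2).
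\end{equation}
Moreover, for all $t,r>0$,
\begin{equation}\label{expl}
\PP\{W>t\}\le H(t/r)+\Gamma(r+1)\Big(\frac{e\,T(t/r)}t\Big)^r .
\end{equation}
If Condition 3 fails, the system with $\lambda=\Lambda+\beta n$ and $h_i=\varphi$ has no stationary law.
\end{theorem}

Let $D(t)$ be the supremum of $\|\PPP_t-\PPP\|$ over all systems satisfying Conditions 1--3 with given $\lambda_0,\Lambda,\beta,\Phi$. Our main result is that \eqref{up} describes $D(t)$ from both sides.

\begin{theorem}\label{thL}
Under Conditions 1--3, for every $t\ge0$,
$$\frac1{20}\,\PP\Big\{W>\frac{14\Lambda}{\lambda_0}\,t\Big\}\le D(t)\le\PP\{W>t\}.$$
The lower bound uses only systems with $\lambda\ge\lambda_0$ in all states and with $h_i-\varphi$ bounded.
\end{theorem}

Conditions 1--3 are in force in the three corollaries.

\begin{corollary}[Explicit constant]\label{c1}
Let $\EE\eta^k<\infty$ with $k\ge2$, and put $r=k-1$. Then
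$$D(t)\le\frac{\Gamma(k)}{t^{r}}\left[\Big(\frac r{1-a}\Big)^r\frac{\rho\,\EE\eta^k}{km}+\big(e\,T(\infty)\big)^r\right],
\qquad T(\infty)\le\frac{e^\rho}{\lambda_0}+\frac{(e^\rho-1)\EE\eta^2}{2m(1-a)} .$$
\end{corollary}

\begin{corollary}[Best constant]\label{c2}
For $r>0$ put $K_r=\sup_tt^rD(t)$ and $A^r=t_*^r+\sup_{t\ge t_*}t^rH(t)$. There are $c_r,C_r>0$, depending only on $r$, such that
$$c_r(\lambda_0/\Lambda)^rA^r\le K_r\le C_rA^r .$$
If $J(t)=O(t^{-r})$ and $\Lambda\to\infty$ with $\Phi$, $\beta$ and $\lambda_0/\Lambda$ fixed, then $K_r\asymp(e^\rho/\Lambda)^r$.
\end{corollary}

\begin{corollary}[Exact asymptotics]\label{c3}
If $J/m$ is the tail of a subexponential law, then
$$D(t)\sim\frac{\Lambda J(t)}{1-a},\qquad t\to\infty .$$
In particular, let $\varphi(s)=C_0/(1+s)$ with $C_0>1+\beta$. Then $D(t)\sim\Lambda t^{1-C_0}/(C_0-1-\beta)$, and $\|\PPP_t^x-\PPP\|=O(t^{1-C_0})$ for every $x$.
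\end{corollary}

Thus in the model of \cite{V17} the rate $t^{-r}$ holds as soon as $C_0>1+\Lambda$ and $C_0\ge r+1$.

The supremum defining $D(t)$ allows arbitrarily large service intensities. When an upper bound $Q$ is prescribed, as in \cite{Z20}, the constant is exponentially smaller. Let $\zeta$ have hazard rate $Q$. For $\theta\in(0,1)$ put
$$\gamma=\frac{1-\theta}{\ln(1/\theta)}\in(\theta,1),\qquad \mathcal C=1-\gamma+\gamma\ln\gamma\in(0,1),\qquad \chi=1-(1-\mathcal C)\frac{\EE\zeta}m\in[\mathcal C,1).$$
The number $\mathcal C$ is the Chernoff information \cite{Ch} between the Poisson laws with means $\theta$ and $1$. For example, $\mathcal C\approx0.043$ when $\theta=1/2$.

\begin{theorem}\label{thQ}
Fix $\theta\in(0,1)$, $\Phi$, $Q$ and $r>0$ with $J(t)=O(t^{-r})$. Let $K_r^Q$ be the supremum of $t^r\|\PPP_t-\PPP\|$ over all $t$ and all systems with $\theta\Lambda\le\lambda\le\Lambda$ and $\varphi\le h_i\le Q$ in all states. As $\rho=\Lambda m\to\infty$,
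$$e^{(\mathcal C-o(1))r\rho}\le K_r^Q\le e^{(\chi+o(1))r\rho}.$$
For independent service times, that is for $Q=\varphi$, this gives $\ln K_r^Q\sim\mathcal Cr\rho$.
\end{theorem}

The last theorem confirms the hypothesis of \cite{V17}.

\begin{theorem}\label{thV}
In Conditions 1--3, replace the bound $\lambda(x)\ge\lambda_0$ for $n=0$ by $\lambda(x)\ge c/(1+x^{(0)})$ for $n=0$, where $c>1$. Then there is a unique stationary law $\PPP$, and $\|\PPP_t^x-\PPP\|\to0$ for all $x$. If $\EE\eta^k<\infty$ and $1<k<c$, then $\|\PPP_t^x-\PPP\|\le Kt^{1-k}$, where $K$ depends only on $x,k,c,\Lambda,\beta,\Phi$.
\end{theorem}

To see the role of $c$, take $\lambda(x)=c/(1+x^{(0)})$ in all states. Then $x_t^{(0)}$ is the backward renewal time for intervals with tail $(1+s)^{-c}$. For $c\le1$ there is no stationary law. For $c>1$ we have $\|\PPP_t-\PPP\|\ge\PPP\{x^{(0)}>t\}=(1+t)^{1-c}$.

We do not determine the sharp dependence on $\Lambda/\lambda_0$ in Theorem \ref{thL}, or the exact exponent in Theorem \ref{thQ} when $Q\ne\varphi$.

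\section{Comparison with a standard $M|G|\infty$ system}

\subsection{One probability space}\label{space}

We build $X_t$ from a supply of \emph{candidates}. Candidates called \emph{immigrants} arrive on the whole time axis as a Poisson process of rate $\Lambda$. Each candidate has its own nominal service time, clock, and uniform variable $u\in(0,1)$. During its nominal service time it gives birth to further candidates at rate $\beta$. All these ingredients are independent.

An immigrant and its descendants form a \emph{family}. Let $L$ be the time from the arrival of the immigrant until all nominal service times in the family have expired. Some member is nominally in service throughout this time. The number $Y_t$ of living families is the queue length of a stationary $M|G|\infty$ system with input rate $\Lambda$ and service time $L$.

A candidate is \emph{eligible} if it is an immigrant, or if its parent is in the system at its birth. Eligible candidates come at rate $\Lambda+\beta n_t$. We admit one when
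$$u\le\lambda(X_{t-})/(\Lambda+\beta n_{t-}).$$
Departures follow Section \ref{int}. This gives a process with the required intensities, from any starting time and state. Initial customers get residual nominal times with the conditional laws given their ages, and their own clocks and descendants, independently of the immigrants.

The following formula is known for splitting trees \cite{Lam}. We include its short proof.

\begin{lemma}\label{lL}
Under Condition 3, $\Lambda\int_t^\infty\PP\{L>s\}\,ds=H(t)$. If Condition 3 fails, then $\EE L=\infty$.
\end{lemma}

\begin{proof}
The cases $\beta=0$ and $m=\infty$ are immediate. Otherwise put $\ell(t)=\PP\{L>t\}$ and $w(t)=\exp(\beta\int_0^t\ell)$. Given that the ancestor has nominal time $y\le t$, the number of its children whose lines survive at $t$ is Poisson with mean $\beta\int_{t-y}^t\ell$. Hence
$$1-\ell(t)=\int_{(0,t]}\frac{w(t-y)}{w(t)}\,\Phi(dy).$$
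Multiply by $\beta w(t)$, use $w'=\beta\ell w$, and integrate. This gives $w(t)=1+\beta\int_0^tw(t-s)\bar\Phi(s)\,ds$. The unique locally bounded solution is $w=\sum_{n\ge0}a^nF^{*n}$, where $F$ has density $\bar\Phi/m$. If $a\ge1$, then $w(\infty)=\infty$. If $a<1$, then $w(t)/w(\infty)=\PP\{Z\le t\}$.
\end{proof}

\subsection{Facts about the standard system}

The next lemma follows from the classical busy period calculation \cite{Tak,St}.

\begin{lemma}\label{lY}
Consider an $M|G|\infty$ system with input rate $\Lambda$ and any service time $L>0$ with finite mean. Put $H(t)=\Lambda\int_t^\infty\PP\{L>s\}\,ds$, and define $\rho,q,g,S_n,W$ from $H$ and $\lambda_0$ as in Section \ref{nota}.

(a) Start the system empty, and change the input rate during idle periods to $\kappa\Lambda$, where $0<\kappa\le1$. The probability that it is empty at time $t$ is
$$p_\kappa(t)=1-\kappa\sum_{n\ge1}(1-\kappa)^{n-1}q^n\,\PP\{S_n\le t\}.$$

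(b) In the stationary unmodified system, mark the arrivals independently with probability $\lambda_0/\Lambda$. Call a marked arrival into the empty system a \emph{renovation}. The probability of no renovation in $(0,t]$ is at most $\PP\{W>t\}$.
\end{lemma}

\begin{proof}
Write $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$ and $z=q\,\EE e^{-s\xi_1}$. Let $B$ be a busy period. The queue length of the unmodified system is Poisson, so
$$p_1(t)=e^{H(t)-\rho}=1-q+q\,\PP\{\xi_1>t\},\qquad s\hat p_1(s)=1-z .$$
Conditioning on the first idle and busy periods gives $1/\hat p_\kappa(s)=s+\kappa\Lambda(1-\EE e^{-sB})$. The case $\kappa=1$ shows that $\Lambda(1-\EE e^{-sB})=sz/(1-z)$. Therefore
$$s\hat p_\kappa(s)=1-\frac{\kappa z}{1-(1-\kappa)z},$$
which is (a).

Let $\tau$ be the first time $t\ge0$ at which the stationary system is empty. Then $e^{-\rho}=\EE[p_1(t-\tau);\tau\le t]$ for all $t$, so $\EE e^{-s\tau}=(1-q)/(1-z)$.

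After $\tau$, the idle time accumulated before the first renovation is exponential with rate $\lambda_0$. Until then, busy periods start at rate $\Lambda-\lambda_0$ per unit of idle time. Inserting additional independent busy periods at rate $\lambda_0$ only lengthens the wait. The lengthened wait is independent of $\tau$ and has Laplace transform
$$\frac{\lambda_0}{\lambda_0+s+\Lambda(1-\EE e^{-sB})}=\frac{\lambda_0(1-z)}{\lambda_0(1-z)+s}.$$
The product of the two transforms is $\lambda_0(1-q)/(\lambda_0(1-z)+s)$. Summing a geometric series shows that this equals $\EE e^{-sW}$.
\end{proof}

Since $e^\rho(1-z)=e^\rho s\hat p_1(s)=1+s\hat g(s)$, we also have
\begin{equation}\label{lap}
\EE e^{-sW}=\big(1+se^\rho/\lambda_0+s\hat g(s)\big)^{-1}.
\end{equation}

\subsection{Coupling: proof of Theorem \ref{thU}}\label{coup}

Mark an immigrant if $u\le\lambda_0/\Lambda$, and consider the renovations of $Y$. By Lemma \ref{lY}(b) and stationarity, there is almost surely a last renovation before time $0$. Start the system at that moment with the new immigrant as its only customer. Let $X^*$ be its state at time $0$, and let $\PPP$ be the law of $X^*$.

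Now start the system at time $-t$ in state $x$. Let $U_x$ be the time needed for the nominal service times of the initial customers and all their descendants to expire. Just before any renovation in $(-t+U_x,0]$ the system is empty. By Condition 1 the marked immigrant is admitted, whatever the value of $x^{(0)}$. So $X_0=X^*$ whenever this interval contains a renovation. As $U_x$ is independent of the immigrants, Lemma \ref{lY}(b) gives \eqref{up}.

If $U_x>t$, then either an initial customer has residual nominal time above $t/2$, or it has a child within time $t/2$ whose line survives at $t$. For each initial customer the mean number of such children is at most $\beta\int_{t/2}^t\PP\{L>s\}\,ds$. This proves \eqref{Ux}. Hence $\PPP_t^x\to\PPP$ in total variation for every $x$, and $\PPP$ is the unique stationary law.

If $\lambda=\Lambda+\beta n$ and $h_i=\varphi$, every candidate is admitted and stays for its whole nominal time. Then $n_t$ is at least a Poisson variable with mean $\Lambda\int_0^t\PP\{L>s\}\,ds$. When Condition 3 fails, this mean tends to infinity by Lemma \ref{lL}, so there is no stationary law. It remains to prove \eqref{expl}.

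\subsection{Estimation}

We use the truncation method of Fuk and Nagaev \cite{FN}.

\begin{lemma}\label{lP}
Let $\Sigma$ be a nonnegative constant plus the sum of the points of a Poisson process on $(0,y]$, with $\EE\Sigma\le b$. Then $\PP\{\Sigma>ry\}\le(eb/(ry))^r$ for all $r>0$.
\end{lemma}

\begin{proof}
We may assume $ry>b>0$. By convexity, $\EE e^{s\Sigma}\le\exp(b(e^{sy}-1)/y)$ for $s>0$. Apply Markov's inequality with $e^{sy}=ry/b$.
\end{proof}

By \eqref{lap}, $W$ has the law of $\Sigma(\mathbf e)$. Here $\Sigma(\cdot)$ is a compound Poisson process with added drift $e^\rho/\lambda_0$, whose jumps above $y$ occur at rate $g(y)$, and $\mathbf e$ is an independent standard exponential variable. A jump above $y$ occurs before time $\mathbf e$ with probability $g(y)/(1+g(y))=1-e^{-H(y)}\le H(y)$. In particular,
\begin{equation}\label{jump}
\PP\{W>y\}\ge1-e^{-H(y)} .
\end{equation}
Given $\mathbf e$, the drift and the jumps of size at most $y$ have total mean at most $\mathbf e\,T(y)$. Apply Lemma \ref{lP} with $y=t/r$, and use $\EE\mathbf e^r=\Gamma(r+1)$. This gives \eqref{expl} and completes the proof of Theorem \ref{thU}. \qed

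\section{Lower bound for the $TV$-distance}

\subsection{Proof of Theorem \ref{thL}}

The upper bound is \eqref{up}. For the lower bound we use a system that works at full load while busy, but almost always serves a lone newcomer at once. It then has long idle periods as well as long busy ones.

\begin{lemma}\label{lK}
For $0<\kappa<1$ and $t\ge0$,
$$D(t)\ge\kappa\sum_{n\ge1}(1-\kappa)^{n-1}q^n\,\PP\{S_n>t\}.$$
\end{lemma}

\begin{proof}
For $\delta>0$ take $\lambda=\Lambda+\beta n$ and let $\nu$ be Lebesgue measure. Put $\mu_1(x)=\delta^{-1}\ln(1/\kappa)$ if $n=1$ and $x^{(1)}<\delta$, and $\mu_i=0$ otherwise. Let $n_t^\delta$ be the queue length of this system, started from $(0;0)$.

Call a candidate \emph{weak} if its clock has a point in $(0,\delta)\times(0,\delta^{-1}\ln(1/\kappa)]$. This has probability $1-\kappa$, independently of all arrival and nominal times. On the same space consider a second system, which rejects a weak candidate that finds it empty and has no early departures. Its idle periods are exponential with rate $\kappa\Lambda$, and its busy periods are distributed as those of $Y$. So it is empty at time $t$ with probability $p_\kappa(t)$.

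The families that arrive in $[0,t]$ have finitely many members. Their birth times, their nominal departure times and $t$ are almost surely distinct. With probability tending to $1$ as $\delta\to0$, these times are more than $\delta$ apart. On this event, a customer entering a busy system is not alone during its first $\delta$ time units. A weak customer entering an empty system leaves before the next of these times. So the two systems have equal queue lengths at $t$, and $\PP\{n_t^\delta=0\}\to p_\kappa(t)$.

For any $t'$ we have $\PP\{n_t^\delta=0\}-\PP\{n_{t'}^\delta=0\}\le D(t)+D(t')$. Let $\delta\to0$ and then $t'\to\infty$. By \eqref{up}, $D(t')\to0$, so $D(t)\ge p_\kappa(t)-p_\kappa(\infty)$. Now use Lemma \ref{lY}(a).
\end{proof}

For $n\in\{2j-1,2j\}$ we have $q^n\,\PP\{S_n>2t\}\le2q^{2j-1}\PP\{S_j>t\}$. Lemma \ref{lK} with $\kappa=1-q$ therefore gives
\begin{equation}\label{low1}
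\PP\{S_N>2t\}\le4(1-q)\sum_{j\ge1}q^{2j-1}\PP\{S_j>t\}\le4D(t).
\end{equation}
Next we show that
\begin{equation}\label{low2}
\exp(-12\Lambda e^{-\rho}t)\le16D(t).
\end{equation}

Suppose $q\ge1/2$. The density of $\xi_j$ is at most $\Lambda/q\le2\Lambda$, so $\xi_j$ is stochastically larger than a uniform variable on $[0,1/(2\Lambda)]$. A sum of such uniform variables is symmetric about its mean, whence $\PP\{S_n>n/(4\Lambda)\}\ge1/2$. Also $-\ln q\le(2\ln2)e^{-\rho}$. Thus
$$\PP\{S_N>2t\}\ge\tfrac12\PP\{N>8\Lambda t\}\ge\tfrac12q^{1+8\Lambda t}\ge\tfrac14\exp(-12\Lambda e^{-\rho}t),$$
and \eqref{low2} follows from \eqref{low1}.

Suppose $q<1/2$, so that $e^\rho<2$. Take $\lambda\equiv\lambda_0$ and $h_i=\varphi$. The event $\{x^{(0)}=t\}$ has probability $e^{-\lambda_0t}$ under $\PPP_t$ and probability $0$ under $\PPP$. So $D(t)\ge e^{-\lambda_0t}\ge\exp(-2\Lambda e^{-\rho}t)$, and \eqref{low2} holds again.

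Finally, $\sigma_0+\dots+\sigma_N$ is exponential with rate $\lambda_0e^{-\rho}$. Hence
$$\PP\{W>14\Lambda t/\lambda_0\}\le\PP\{S_N>2t\}+\exp(-12\Lambda e^{-\rho}t)\le20D(t).$$
This proves Theorem \ref{thL}. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $Z'$ be a sum of $N'$ independent variables with density $\bar\Phi/m$, where $\PP\{N'=n\}=(1-a)a^{n-1}$ for $n\ge1$. Convexity of $-\ln(1-v)$ on $[0,a]$ and of $e^v-1$ on $[0,\rho]$ gives
\begin{equation}\label{HZ}
H(t)\le\rho\,\PP\{Z'>t\},\qquad g(t)\le(e^\rho-1)\PP\{Z'>t\}.
\end{equation}
For $\beta=0$ the first relation is an equality.

A sum of $N'$ standard exponential variables is exponential with rate $1-a$. So Jensen's inequality gives $\EE(N')^r\le\Gamma(k)(1-a)^{-r}$. Consequently
$$\EE(Z')^r\le\frac{\Gamma(k)}{(1-a)^r}\,\frac{\EE\eta^k}{km},\qquad \EE Z'=\frac{\EE\eta^2}{2m(1-a)} .$$
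Insert \eqref{HZ} and Markov's inequality into \eqref{expl}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By Theorem \ref{thL}, it suffices to compare $\sup_tt^r\PP\{W>t\}$ with $A^r$. Since $t_*g(t_*)\le T(t_*)=t_*$, for $s\ge t_*$ we have $H(s)\le\ln2$ and $g(s)\le2H(s)$.

By \eqref{jump}, $\PP\{W>t\}\ge H(t)/2$ for $t\ge t_*$. By \eqref{lap}, $\EE e^{-W/t_*}\le(1+e^{-1})^{-1}$, so
$$\PP\{W\le t_*/10\}\le e^{1/10}(1+e^{-1})^{-1}<5/6 .$$
These two estimates give the lower bound.

For the upper bound assume $A<\infty$, and put $b=\min(r,1/2)$ and $j=r/b$. For $s\ge t_*$ we have $H(s)\le\min(1,(A/s)^r)\le(A/s)^b$. Hence $T(y)\le5y(A/y)^b$ for $y\ge A$. Use \eqref{expl} with $j$ in place of $r$. For $t\ge jA$ it gives
$$\PP\{W>t\}\le\big(1+\Gamma(j+1)(5e/j)^j\big)(jA/t)^r .$$
For $t<jA$ use $\PP\{W>t\}\le1$.

Now let $\Lambda\to\infty$, and let $C$ denote constants independent of $\Lambda$. We have $\PP\{Z'>t\}\le\EE[N'J(t/N')]/m$, so \eqref{HZ} gives $t^rH(t)\le C\Lambda$. Choose $t_0>0$ with $\PP\{L>t_0\}\ge1/2$. By Lemma \ref{lL}, $g(s)\le\exp(\rho-\Lambda\min(s,t_0)/2)$. Also $g(s)\le1/2$ for $s\ge C\Lambda^{1/r}$. Therefore
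$$e^\rho/\lambda_0\le t_*=T(t_*)\le Ce^\rho/\Lambda+t_*/2 .$$
As $\rho$ is proportional to $\Lambda$, we get $A\asymp e^\rho/\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
We use three standard facts about subexponential laws \cite[Ch.~3]{FKZ}. The class is closed under asymptotic proportionality of tails. Adding an independent exponential variable does not change the tail asymptotically. The tail of a geometric sum is asymptotic to the mean number of terms times the tail of one term. They give first $H(t)\sim\Lambda J(t)/(1-a)$, and then $\PP\{W>t\}\sim g(t)\sim H(t)$. This is the upper bound.

For the lower bound take $\lambda=\Lambda+\beta n$ and $h_i=\varphi$ in the stationary regime. The total nominal time of a family has mean $m/(1-a)$, so $\EE(\Lambda+\beta n_0)=\Lambda/(1-a)$. Let $V$ be the largest residual service time at time $0$, with $V=0$ if $n_0=0$.

A customer arriving at time $-s$ is the oldest one at time $0$ exactly when its service time exceeds $s$ and all customers it finds leave within time $s$. The compensation formula and stationarity give
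$$\PPP\{n\ge1,\ x^{(1)}>t\}=\int_t^\infty\bar\Phi(s)\,\EE[\Lambda+\beta n_0;\,V\le s]\,ds\sim\frac{\Lambda J(t)}{1-a}.$$
Under $\PPP_t$ this event has probability $0$. The assertion about a general $x$ follows from \eqref{up} and \eqref{Ux}.
\end{proof}

\section{The constant for a given $Q$: proof of Theorem \ref{thQ}}

Here $\beta=0$, so all candidates are immigrants. We take $\Lambda$ large. Constants $C$ do not depend on $\Lambda$, on $t$ or on the system. The convex function $f(v)=v-\gamma-\gamma\ln(v/\gamma)$ satisfies $f(\theta)=f(1)=\mathcal C$, so $f\le\mathcal C$ on $[\theta,1]$.

\subsection{Lower bound}

Take $h_i=\varphi$ and $n_*=\lfloor\gamma\rho\rfloor$. Let the input rate be $\lambda(n)=\theta\Lambda$ for $n<n_*$ and $\lambda(n)=\Lambda$ for $n\ge n_*$. By Sevastyanov's formula (see \cite[Theorem 1]{Za}), the stationary probability of $n$ customers is proportional to $w_n=(m^n/n!)\prod_{j<n}\lambda(j)$. Since $\theta^{\gamma\rho}=e^{-(1-\theta)\rho}$,
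$$\sum_{n<n_*}w_n\le e^{\theta\rho},\qquad\sum_{n\ge n_*}w_n=\theta^{n_*}e^\rho\,\PP\{\mathrm{Poi}(\rho)\ge n_*\}\ge(1-o(1))e^{\theta\rho}.$$
So $\PPP\{n\ge n_*\}\ge1/2-o(1)$.

Until it reaches $n_*$, the system started empty is an $M|G|\infty$ system with input rate $\theta\Lambda$. The mean number of arrivals in $[0,t]$ that find at least $n_*-1$ customers in that $M|G|\infty$ system is at most
$$\theta\Lambda t\,\PP\{\mathrm{Poi}(\theta\rho)\ge\gamma\rho-2\}\le\theta\Lambda t\,(\gamma/\theta)^2e^{-f(\theta)\rho}\le\frac{\Lambda t}\theta e^{-\mathcal C\rho}.$$
At $t=\theta e^{\mathcal C\rho}/(4\Lambda)$ we therefore have $\|\PPP_t-\PPP\|\ge1/4-o(1)$. This proves the lower bound.

\subsection{Upper bound}

We no longer wait for an empty system. Instead we compare directly the laws of the customers present at the end of a block of time.

Fix $\varepsilon>0$, and choose $\delta>0$ with $(1-2\delta)(\chi+\varepsilon)>\chi$. It suffices to prove
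\begin{equation}\label{goal}
\|\PPP_t-\PPP\|\le C\Lambda t^{-r}\qquad\text{for }t\ge e^{(\chi+\varepsilon)\rho}.
\end{equation}
In this range $\Lambda\le C\ln t$. Put $M=t^\delta$ and $l=\lfloor t/M\rfloor$, and consider the blocks $((i-1)M,iM]$ for $1\le i\le l$. Call a candidate \emph{long} if its nominal time exceeds $M$, and \emph{short} otherwise. Call a block \emph{free} if no long candidate is nominally in service at its right end.

\medskip\noindent\emph{Step 1. At least $l/2$ blocks are free, except with probability $C\Lambda t^{-r}$.}
Give each long candidate a weight equal to the number of right ends that it covers. Since $s\bar\Phi(s)\le2J(s/2)$, the total weight has mean
$$l\Lambda\,\EE[\eta;\eta>M]\le Cl\Lambda M^{-r}\le Cl\,t^{-\delta r/2}.$$
Put $j=2/\delta$ and $y=l/(2j)$. A candidate of weight above $y$ covers a part of $[0,t]$ of length above $s=t/(4j)$. The mean number of such candidates is at most $\Lambda J(s)+\Lambda t\bar\Phi(s)\le C\Lambda t^{-r}$. By Lemma \ref{lP}, the other weights add up to more than $l/2$ with probability at most $(Ct^{-\delta r/2})^j\le Ct^{-r}$.

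\medskip\noindent\emph{Step 2. Overlap in a free block.}
Condition on all long candidates and their marks. Extend the state by recording the nominal times and clocks of the customers present. The extended states at the times $iM$ form a Markov chain driven by the short candidates. We claim that in a free block $(t_1-M,t_1]$, the transition laws from any two extended states have a common part of mass at least
\begin{equation}\label{over}
p=\exp(-\chi\rho-C\sqrt\rho).
\end{equation}

No long candidate arrives in this block, and every customer present at $t_1$ arrived in it. For each candidate, let $\zeta$ be the minimum of its nominal time $\eta$ and the first age at which its clock has a point with $v\le1$. This variable has hazard rate $Q$, and the candidate cannot leave before age $\zeta$.

Call a short candidate arriving at a time $s$ in the block \emph{sure} if $s+\zeta>t_1$. Call it \emph{bad} if it is not sure and either $s+\eta>t_1$ or $s>t_1-1/\Lambda$. The probability of no bad candidate is at least
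\begin{equation}\label{bad}
\exp(-\Lambda(m-\EE\zeta)-1).
\end{equation}
Condition on this event. The remaining short candidates are still Poisson.

Let $\Xi$ be the process of admitted sure candidates, marked by their nominal times and clocks. Let $G$ be the event that $\Xi$ has a point after $t_1-1/\Lambda$. On $G$, the extended state at $t_1$, including $x^{(0)}$, is a function of $\Xi$ alone.

Let $\mathfrak m$ be the mean measure of the sure candidates. Its mass is at most $\Lambda\EE\zeta$, and its mass after $t_1-1/\Lambda$ is at least $1/2$ for large $\Lambda$. Let $\Pi$ be the Poisson law with mean measure $\gamma\mathfrak m$. Then $\Pi(G)\ge c_1:=1-e^{-\gamma/2}$.

The compensator of $\Xi$ is $(\lambda(X_{s-})/\Lambda)\,\mathfrak m$. We use the projection and likelihood theorems for marked point processes \cite{Ja}. By the first, in its own filtration $\Xi$ has compensator $v\,\mathfrak m$, where $v\in[\theta,1]$ is a predictable function of its path. By the second, its law has a density with respect to $\Pi$, whose logarithm is
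$$\int\ln\frac v\gamma\,d\Xi-\int(v-\gamma)\,d\mathfrak m=\int\ln\frac v\gamma\,d(\Xi-\gamma\mathfrak m)-\int f(v)\,d\mathfrak m .$$
The last integral is at most $\mathcal C\Lambda\EE\zeta$. Under $\Pi$, the compensated integral has mean zero and variance at most $\rho\ln^2\theta$. By Chebyshev's inequality, the density is at least $\exp(-\mathcal C\Lambda\EE\zeta-C\sqrt\rho)$ outside a set of $\Pi$-measure $c_1/4$.

For two starting states, both densities obey this bound on a subset of $G$ of $\Pi$-measure at least $c_1/2$. Multiplying by \eqref{bad} gives \eqref{over}, because $\Lambda(m-\EE\zeta)+\mathcal C\Lambda\EE\zeta=\chi\rho$.

\medskip\noindent\emph{Step 3. Contraction.}
Compare the process started from $(0;0)$ with the stationary process started from $X^*$ of Section \ref{coup}. Given the long candidates, their extended states have the same transition laws. By \eqref{over}, each free block multiplies the distance between their conditional laws by at most $1-p$. No other time interval increases it. By the choice of $\delta$, we have $p\ge t^{2\delta-1}$ for large $\Lambda$. Averaging over the long candidates and using Step 1, we get
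$$\|\PPP_t-\PPP\|\le C\Lambda t^{-r}+(1-p)^{l/2}\le C\Lambda t^{-r}+\exp(-t^\delta/4).$$
This proves \eqref{goal} and Theorem \ref{thQ}. \qed

\section{Decaying input intensity: proof of Theorem \ref{thV}}

We modify the construction of Section \ref{space} so that a long idle period is counted as part of a service time of the standard system.

\subsection{Alarms and chains}

Give each family an \emph{alarm}. Measure the age of a family from the arrival of its ancestor. The alarm rings at a family age $R>L$, where
$$\PP\{R>y\mid L\}=\Big(\frac{1+L}{1+y}\Big)^c,\qquad y\ge L .$$
Put $\alpha=c+1$. Given $L$, the delay $R-L$ has density
$$\frac c{1+L}\Big(1+\frac y{1+L}\Big)^{-\alpha}\ge\epsilon(L)\,\alpha e^{-\alpha y},\qquad\epsilon(L)=\frac c{\alpha(1+L)}.$$
So its law is a mixture of the exponential law of rate $\alpha$, with weight $\epsilon(L)$, and a residual law.

Add an independent Poisson stream of \emph{special} immigrants of rate $\alpha$, and realize the mixture as follows. With probability $\epsilon(L)$ the alarm is \emph{external}: it rings at the first special arrival after the family dies out. Otherwise it is \emph{internal}: it rings after a delay drawn from the residual law, and at that moment the ancestor of a new independent family appears.

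Every immigrant, ordinary or special, thus starts a \emph{chain} of families. The chain ends when its first family with an external alarm dies out. Let $L^+$ be the duration of a chain, and put $\epsilon=\EE\epsilon(L)>0$. The $j$-th family exists with probability $(1-\epsilon)^{j-1}$, independently of its own variables. For $1\le k<c$ we have $\EE(1+R)^k=\frac c{c-k}\EE(1+L)^k$. Minkowski's inequality gives
\begin{equation}\label{chain}
\EE(L^+)^k\le\frac c{c-k}\cdot\frac{\EE(1+L)^k}{\big(1-(1-\epsilon)^{1/k}\big)^k}.
\end{equation}
In particular $\EE L^+<\infty$.

We treat the initial customers and their descendants as one more family. It has age $x^{(0)}$ at the starting time, and it dies out after a further time $U_x$. Let $U_x^+<\infty$ be the time until its chain ends.

\subsection{Construction and coupling}

While the system is busy, use the rules of Section \ref{space}, and reject special immigrants and ancestors produced by alarms.

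When the system becomes empty, switch on the alarm of the family of the last departing customer, with ties broken by a fixed rule. If the system starts empty, switch on the alarm of the initial family. Keep it on until the next admission. If it rings while on, admit the candidate that appears with it. Other special immigrants and ancestors produced by alarms are rejected.

Let $y_t$ be the age of the family whose alarm is on, and put
$$b_t=\frac c{1+y_t}\,\mathbf 1\{y_t>L\}.$$
Since $x_t^{(0)}\le y_t$, we have $b_t\le\lambda(X_t)$. During the idle period, admit an ordinary immigrant with probability $(\lambda(X_{t-})-b_t)/\Lambda$.

An alarm is switched on at most once, at a family age not exceeding $L$. Its type and delay have had no effect before then. Given the past and $L$, it therefore rings with hazard rate $b_t$. The total input intensity is $\lambda(X_t)$, and every admitted candidate has fresh marks. So the constructed process has the required law.

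Consider a special arrival at a moment when all earlier chains, including the initial one, have ended. The system is empty. The alarm that is on cannot be internal, since it would already have rung and caused an admission. So it is external and rings now, and the special immigrant is admitted. From then on the process does not depend on the initial state.

These moments are the renovations of Lemma \ref{lY}(b), with $(\Lambda,\lambda_0,L)$ replaced by $(\Lambda+\alpha,\alpha,L^+)$. Let $W^+$ be the corresponding geometric sum. The argument of Section \ref{coup} gives a unique stationary law and
$$\|\PPP_t^x-\PPP\|\le\PP\{U_x^++W^+>t\},$$
with independent summands.

Finally, let $\EE\eta^k<\infty$ with $1<k<c$. Then $\EE(Z')^{k-1}<\infty$. So \eqref{HZ}, Lemma \ref{lL} and \eqref{Ux} give $\EE L^k<\infty$ and $\EE U_x^{k-1}<\infty$. By \eqref{chain}, $\EE(L^+)^k<\infty$. Since $g\le e^\rho H$ for any standard system, the terms of the geometric sum $W^+$ have a finite moment of order $k-1$, and hence so does $W^+$. The same holds for $U_x^+$, which is at most the ringing time of the initial alarm plus a copy of $L^+$. Markov's inequality proves the theorem with $K=\EE(U_x^++W^+)^{k-1}$. \qed

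\end{document}
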